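# A Sound Closed-Form Relaxation for Satisfiability Modulo Linear and Nonlinear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search approaches satisfiability modulo theories (SMT) by minimizing a smoothed count of violated constraints. The soundness theorem of Cen, Ebler and Fong for this approach covers linear real arithmetic, and it concerns the objective before the real variables are smoothed. We show that their smoothed objective can lie far below the true optimum. We then prove a soundness theorem that holds after smoothing and also covers nonlinear arithmetic.

For every weighted quantifier-free formula over polynomial equalities and inequalities, with constraints given as decision diagrams, we construct a real-analytic function whose infimum is exactly the discrete optimum. Each real variable is replaced by the location and scale of a Cauchy distribution. Nonlinear formulas need one additional real variable, whatever the number and degree of their atoms. The function and its gradient take a linear number of arithmetic operations, square roots and arctangents. With the scales treated as variables, the function has no local minimum at positive scales. For linear formulas, every rational point can be rounded deterministically, losing at most a fraction $\theta$ of the total weight, in time polynomial in the input length and $1/\theta$.

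For nonlinear formulas, exactness uses constants of doubly exponential magnitude. These can be dropped if the optimum is attained where no atom polynomial vanishes.

## Introduction

An SMT formula over the reals joins propositional variables and arithmetic comparisons by Boolean connectives. The comparisons are affine in linear real arithmetic (LRA) and polynomial in nonlinear real arithmetic (NRA). Complete solvers for these theories are hard to run in parallel, which has drawn attention to gradient methods.

One family of gradient methods turns a formula into a penalty built from the amounts by which its atoms fail [2–5]. Such a penalty does not count violated constraints, and it has no fixed gap between satisfiable and unsatisfiable formulas. Continuous local search (CLS) instead minimizes the expected weight of violated constraints under a random assignment. For Boolean formulas this gives the multilinear objective of FourierSAT [6], which can be evaluated on decision diagrams [7]. Its minimum is the discrete optimum, it rounds without loss, and it has no interior local minimum unless it is constant. Recent studies of this objective [8, 9] remain in the Boolean setting.

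Cen, Ebler and Fong [1] carried CLS over to LRA with FourierSMT. Their main theorem (Soundness, Theorem 1 of [1]) says that a formula is satisfiable exactly when the relaxed objective attains its lowest possible value. That objective is piecewise constant in the real variables. The solver minimizes a Gaussian surrogate, to which the theorem does not apply. Their second theorem (Optimality) is also stated only at zero smoothing. They leave NRA open, pointing to the lack of closed-form expectations for polynomial atoms.

In this work we prove soundness and optimality at positive smoothing, for both LRA and NRA, for a new objective evaluated on the same decision diagrams. There are two main ingredients. The first lifts all polynomials of a formula, using one additional variable, to rational functions that map independent Cauchy variables to a Cauchy variable. Every required probability is then an arctangent. The second is an explicit correction that makes a multilinear extension concave, which compensates for dependence between atoms. The results concern the objective and its rounding. We do not claim that gradient descent finds the optimum.

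Several tools are classical. That real rational self-maps of the half-plane preserve Cauchy laws is well known [10, 11]; see [12] for such maps in several variables. Writing a square through reciprocals is a form of Hua's identity, used for real constraints in [13]. Paired upper and lower values come from interval arithmetic [14]. Our rounding follows the method of pessimistic estimators [15, 16], and the treatment of equalities by small tolerances follows [17, 18]. We have not found the one-variable lifting, the correction or the resulting theorems in earlier work.

## Results

### Satisfiability Modulo Theories

Let $F=\bigwedge_{c\in C}c$ have Boolean variables $x\in\{\pm1\}^n$, where $-1$ means true, and real variables $y\in\mathbb R^m$. Its atoms are $p_i(y)\le0$ for $i\in[k]$, with $k\ge1$. Strict inequalities and equalities are Boolean combinations of at most two such atoms. Put $\operatorname{sgn}u=1$ for $u>0$ and $\operatorname{sgn}u=-1$ otherwise, and let $\delta_i(y)=\operatorname{sgn}p_i(y)$. We treat two cases.

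- **Linear case.** Each $p_i(y)=\sum_jq_{ij}y_j-q_{i0}$ is nonconstant and has integer coefficients of absolute value at most $U$.
- **Polynomial case.** The $p_i$ are gates of an arithmetic circuit. A gate is an input $y_j$, a sum $h+h'$, a square $h^2$, or $\lambda h+\nu$ with rational $\lambda\ne0$ and $\nu$. Products are obtained from $4hh'=(h+h')^2-(h-h')^2$.

As in [1], each constraint $c$ is given by an extended binary decision diagram (xBDD), which is an ordered decision diagram over Boolean variables and atoms. Let $K_c$ be its set of atoms, and assume that every atom lies in some $K_c$. Let $f_c(a,d)$ be the multilinear extension to $[-1,1]^{n+k}$ of the $\pm1$-valued function computed by the diagram. For weights $w_c>0$, set

$$
\mathcal F_w(a,y)=\sum_cw_cf_c(a,\delta(y)),\qquad W=\sum_cw_c,\qquad \mathcal F^*=\min_{x\in\{\pm1\}^n,\ y\in\mathbb R^m}\mathcal F_w(x,y).
$$

Thus $(\mathcal F^*+W)/2$ is the least possible weight of violated constraints. Theorem 1 of [1] states that a linear formula is satisfiable if and only if $\min_{a,y}\mathcal F_w(a,y)=-W$.

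The size $S$ of $F$ is the total number of variables, xBDD nodes and gates. In the linear case, nonzero coefficients are counted instead of gates.

### Dependence Between Atoms

FourierSMT evaluates $\sum_cw_cf_c(a,d)$, where $d_i$ is the mean of $\delta_i(y)$ for $y\sim\mathcal N(b,\sigma^2I)$. Equation (8) of [1] identifies this with the expectation of $\mathcal F_w$. That step assumes that the atoms are independent, and it can fail badly.

**Proposition 1.** *For every $r\ge1$ there is a linear formula of size $O(r)$ with $\mathcal F^*=W=1$ whose FourierSMT objective at $b=0$ equals $-1+2(3/4)^r$ for every $\sigma>0$.*

*Proof.* For the atoms $y_1\le0$, $y_2\le0$ and $y_1+y_2\le0$, the condition $\delta_1=\delta_2\ne\delta_3$ is unsatisfiable. Take as the only constraint the disjunction of $r$ copies on disjoint variables. At $b=0$ all $d_i$ vanish, so the diagram assigns probability $1/4$ to each copy, independently. ∎

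Annealing therefore does not recover the discrete optimum. Nor can one simply compute the true expectation. For a partial order on $[m]$ and i.i.d. continuous variables, the constraint $\bigwedge_{j\prec l}(y_j\le y_l)$ has probability equal to the number of linear extensions divided by $m!$. Computing this number is #P-hard [19]. Naming each atom by a fresh variable would restore independence, but would cost $k$ variables.

### Cauchy Sampling of Polynomials

Let $\mathbb H$ be the open upper half-plane. For $z=b+\mathrm i\sigma\in\mathbb H$, let $\mathcal P_z$ be the Cauchy law with density $\sigma/\big(\pi((y-b)^2+\sigma^2)\big)$. For $z\in\mathbb H^M$, let $\mathcal P_z$ be the product law. If a variable has law $\mathcal P_\zeta$, then its sign has mean $A(\zeta)$, where

$$
A(\zeta)=\frac2\pi\arctan\frac{\operatorname{Re}\zeta}{|\operatorname{Im}\zeta|}\qquad(\zeta\in\mathbb C\setminus\mathbb R).
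$$

Call a rational function with real coefficients a *Pick function* if it maps $\mathbb H^M$ holomorphically into $\mathbb H$.

In the polynomial case, add one variable $y_0$ and put

$$
M=m+1,\qquad Y=(y_0,y),\qquad t=y_0+y_1+\dots+y_m,\qquad Q(u,v)=\frac{2uv+u-v}{2-u+v}.
$$

Every gate $g$ receives two *lifts* $g^+(Y)$ and $g^-(Y)$:

$$
\begin{gathered}
y_j^+=y_j,\qquad y_j^-=y_j-t,\qquad (h+h')^\pm=h^\pm+h'^{\pm},\qquad (h^2)^\pm=Q(h^\pm,h^\mp),\\
(\lambda h+\nu)^\pm=\begin{cases}\lambda h^\pm+\nu&\text{if }\lambda>0,\\ \lambda h^\mp+\nu&\text{if }\lambda<0.\end{cases}
\end{gathered}\tag{1}
$$

A real point $Y$ is *regular* if no denominator vanishes in this recursion.

**Theorem 1 (Closed form).** *The regular points form an open set of full measure, and every gate $g$ has the following properties.*

1. *The functions $g^+$ and $-g^-$ are Pick functions. If $G$ is any Pick function and $Y\sim\mathcal P_z$, then $G(Y)\sim\mathcal P_{G(z)}$.*
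2. *Every point with $t=0$ is regular, and there $g^+(Y)=g^-(Y)=g(y)$.*
3. *If $Y$ is regular, $t\ge0$, and $h^+-h^-\le2$ at $Y$ for every gate of the form $h^2$, then $g^-(Y)\le g(y)\le g^+(Y)$.*

Supplementary Note 1 contains the proof. For example, when $m=1$,

$$
(y_1^2)^+=\frac{y_0+y_1-2y_0y_1}{2-y_0-y_1}.
$$

Some additional variable is needed for this property, since $y_1^2$ is nonnegative and so is never Cauchy.

### The Smooth Objective

Fix thresholds $0<\varepsilon_1<\varepsilon_2$ and a radius $R$. In the polynomial case, the *guards* $G_r$ are the functions

$$
-t,\qquad h^+-h^--2\ \text{ for each gate }h^2,\qquad \pm y_j-R\ \text{ for }j\in[m].
$$

A guard holds when it is at most $0$. The *tests* are

$$
\delta_i^+=\operatorname{sgn}(p_i^+-\varepsilon_1),\qquad \delta_i^-=\operatorname{sgn}(p_i^--\varepsilon_2),\qquad \gamma_r=\operatorname{sgn}G_r .
$$

Each test is the sign of a Pick function or of the negative of one. By Theorem 1, the means of the tests under $\mathcal P_z$ are

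$$
d_i^+=A(p_i^+(z)-\varepsilon_1),\qquad d_i^-=A(p_i^-(z)-\varepsilon_2),\qquad e_r=A(G_r(z)).\tag{2}
$$

The linear case needs no lifting. There we put $M=m$, $Y=y$, $p_i^\pm=p_i$ and $R=\infty$. There are no guards, and all points are regular. Linear combinations of independent Cauchy variables are Cauchy, so the means are

$$
d_i^+=A(\zeta_i-\varepsilon_1),\qquad d_i^-=A(\zeta_i-\varepsilon_2),\qquad \zeta_i=p_i(b)+\mathrm i\sum_j|q_{ij}|\sigma_j .\tag{3}
$$

Next, split each $K_c$ into *blocks*. In the linear case these are the connected components of the relation of sharing a variable. In the polynomial case $K_c$ is a single block. Put

$$
W_i=2\sum_{c:\,i\in K_c}w_c,\qquad \Lambda=2W+\sum_iW_i,\qquad s_i=\sqrt{1-(d_i^+)^2},\qquad \mathcal D_c=\sum_{\substack{i<l\text{ in the}\\ \text{same block of }c}}s_is_l .
$$

The objective, defined on $[-1,1]^n\times\mathbb H^M$, is

$$
\mathcal H(a,z)=\sum_cw_c\big(f_c(a,d^+)+\mathcal D_c\big)+\sum_iW_i(d_i^+-d_i^-)+\Lambda\sum_r(1+e_r).\tag{4}
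$$

The term $\mathcal D_c$ pays for dependence between atoms. The second sum pays for atoms whose two tests disagree, and the third for failed guards. Replacing the means in (4) by the values of the tests at a regular point $Y$ gives a function $\widetilde{\mathcal F}(a,Y)$, in which every $\mathcal D_c$ vanishes.

The parameters $\varepsilon_1,\varepsilon_2,R$ must be *admissible*. This condition is defined in Methods, where Proposition 2 gives admissible values for every formula.

**Theorem 2 (Soundness).** *Let $F$ be a linear or polynomial formula as above, with admissible parameters.*

1. *$\mathcal H$ is real-analytic, and it is multilinear in $a$. Given the parameters and blocks, its value and gradient take $O(S)$ arithmetic operations, square roots and arctangents.*
2. *For every $a\in[-1,1]^n$,*
$$
\inf_{z\in\mathbb H^M}\mathcal H(a,z)=\min_{y\in\mathbb R^m}\mathcal F_w(a,y).\tag{5}
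$$
*Hence $\inf\mathcal H=\mathcal F^*$. The formula is satisfiable if and only if $\inf\mathcal H=-W$, and also if and only if $\mathcal H<-W+2\min_cw_c$ at some point.*
3. *For every $(a,z)$ and $Y\sim\mathcal P_z$,*
$$
\mathbb E\,\widetilde{\mathcal F}(a,Y)\le\mathcal H(a,z)\le\mathbb E\,\widetilde{\mathcal F}(a,Y)+2\sum_cw_c\mathcal D_c .\tag{6}
$$

The proof is given in Supplementary Note 4, using the concavity results of Note 2. The right side of (5) is the function of $a$ minimized in Theorem 1 of [1]. A smooth objective thus reproduces it exactly, even when equalities confine the solutions to a set of measure zero. By (6), $\mathcal H$ is an exact expectation whenever all blocks are singletons.

The coefficient of $\mathcal D_c$ is optimal. Take the single constraint $(y\le0)\oplus(2y\le0)$ with weight $1$, in the linear case. Here $\mathcal F^*=1$ and $f_c=d_1d_2$. If $\mathcal D_c$ is multiplied by $\omega<1$, then at $z=\mathrm i\sigma$ the objective tends to $\omega$ as $\sigma\to\infty$, so (5) fails.

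Two variants are also proved in Note 4. The first needs no parameters.

**Corollary 1 (No tolerances).** *Assume that no $p_i$ is identically zero. Define $\mathcal H_0$ by (4) with $\varepsilon_1=\varepsilon_2=0$ and without the guards $\pm y_j-R$. Then $\mathbb E\,\mathcal F_w(a,y)\le\mathcal H_0(a,z)$ for $Y\sim\mathcal P_z$, and*

$$
\inf_z\mathcal H_0(a,z)=\min\{\mathcal F_w(a,y):p_i(y)\ne0\text{ for all }i\}.
$$

The second repairs the Gaussian objective of [1].

**Corollary 2 (Gaussian sampling).** *In the linear case with admissible parameters, evaluate (4) at the means of the tests under $\mathcal N(b,\sigma^2I)$. The result is at least $\mathcal F^*$ for all $a$, $b$ and $\sigma>0$. Its infimum over $(a,b)$ tends to $\mathcal F^*$ as $\sigma\to0$.*

### Optimality and Rounding

Theorem 2 of [1] excludes interior optima at $\sigma=0$ by moving the Boolean coordinates. Its argument needs $\mathcal F_w(\cdot,b)$ to be nonconstant, which fails for $x\wedge(y>0)$ when $b<0$. In (4) the scales are variables, and one can always descend by moving $z$ alone.

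**Theorem 3 (Optimality).** *In both cases, with admissible parameters and any fixed $a\in[-1,1]^n$, the function $\mathcal H(a,\cdot)$ is superharmonic in each $z_j$ and has no local minimum in $\mathbb H^M$. In particular, $\mathcal H$ has no local minimum on $[-1,1]^n\times\mathbb H^M$.*

See Supplementary Note 5 for the proof. In the linear case, a low value of $\mathcal H$ can also be turned efficiently into an assignment.

**Theorem 4 (Rounding).** *Consider the linear case with rational weights and the parameters of Proposition 2. Given a point $(a,z)$ with rational coordinates and a rational $\theta\in(0,1)$, a deterministic algorithm finds $x\in\{\pm1\}^n$ and $y\in\mathbb Q^m$ with*

$$
\mathcal F_w(x,y)\le\mathcal H(a,z)+\theta W .
$$

*It runs in time polynomial in $1/\theta$ and the total bit length of these data.*

The algorithm is described in Methods and analysed in Supplementary Note 6. The returned assignment is judged against the original atoms, with no tolerance.

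## Discussion

The Boolean CLS objective is cheap to evaluate, has the exact discrete optimum, and has no interior local minimum. Theorems 2 and 3 give these three properties for linear and nonlinear real arithmetic. Harmonic functions on the half-plane take the place that affine functions have for Boolean variables.

Three limits should be noted. First, descent may approach a non-optimal assignment as the scales tend to zero, so the method remains incomplete. Second, Theorem 2 counts operations on real numbers. In the polynomial case the parameters are produced by linearly many squarings but have exponentially many bits. Corollary 1 avoids them at the price of ignoring points where an atom polynomial vanishes. Third, $\mathcal D_c$ can be quadratic in the size of a block, so (6) is loose for large blocks at large scales. We have run no experiments.

Some discontinuous dependence on the coefficients is unavoidable. For the two unit-weight constraints $y\le0$ and $y\ge u$, the optimum is $-2$ at $u=0$ and $0$ for every $u>0$. An objective on a fixed domain that was continuous in $u$ would have an upper semicontinuous infimum, and so could not be exact.

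## Methods

### Admissible Parameters

A *pattern* is a pair $(I,J)$ of disjoint subsets of $[k]$. It is *realizable* if some $y$ has $p_i(y)\le0$ on $I$ and $p_i(y)>0$ on $J$.

**Definition 1.** Parameters $0<\varepsilon_1<\varepsilon_2$ and $R$ are *admissible* if both of the following hold for every pattern.

- **(A1)** If the pattern is realizable, then some $y$ with $\|y\|_\infty<R$ has $p_i(y)\le0$ on $I$ and $p_i(y)>\varepsilon_2$ on $J$.
- **(A2)** If some $y$ with $\|y\|_\infty\le R$ has $p_i(y)\le\varepsilon_1$ on $I$ and $p_i(y)\ge\varepsilon_2$ on $J$, then the pattern is realizable.

**Proposition 2.** *In the linear case, put $\Delta=(m+1)!\,U^m$. Then*

$$
\varepsilon_1=\frac1{4\Delta^2},\qquad\varepsilon_2=\frac1{3\Delta},\qquad R=\infty
$$

*are admissible. In the polynomial case, let $L$ be the bit length of the formula and put $B=2^{\kappa L}$, where $\kappa$ is a sufficiently large absolute integer constant. Then*

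$$
\varepsilon_1=2^{-B^6},\qquad\varepsilon_2=2^{-B^4},\qquad R=2^{B^2}
$$

*are admissible, and they can be computed with $O(L)$ arithmetic operations.*

This is proved in Supplementary Note 3.

### Rounding by Conditional Values

For a product law $\mu$ on $\mathbb R^M$, let $\Psi(a,\mu)$ be (4) evaluated at the $\mu$-means of the tests. Tests are set to $-1$ at irregular points. Write $\mu^{j\to u}$ for $\mu$ with its $j$th factor replaced by the point mass at $u$.

**Algorithm 1** (linear case). Start from $\mu=\mathcal P_z$ and put $N=\lceil14mk^2/\theta\rceil$.

1. For $j=1,\dots,m$, split $\mathbb R$ into $N$ intervals of equal $\mathcal P_{z_j}$-mass and pick a rational point in each. Compute $\Psi(a,\mu^{j\to u})$ within $W/N$ at each such point $u$. Replace $\mu$ by the $\mu^{j\to u}$ with the least computed value.
2. Now $\mu$ is the point mass at some $Y$. For $i=1,\dots,n$, set $a_i$ to the sign that gives the smaller value of $\widetilde{\mathcal F}(a,Y)$. Call the result $x$.
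3. By linear programming, find $y$ with $p_i(y)\le0$ whenever $\delta_i^+(Y)=-1$ and $p_i(y)\ge\varepsilon_2$ whenever $\delta_i^-(Y)=1$. Return $(x,y)$.

## Supplementary Note 1: Lifting

This note proves Theorem 1.

*The Pick property.* The functions $y_j^+=y_j$ and $-y_j^-=\sum_{l\ne j}y_l$ are Pick functions. Sums and affine gates preserve the property. For squares, use

$$
Q(u,v)=1-2\left(\frac1{1-u}+\frac1{1+v}\right)^{-1}.
$$

If $\operatorname{Im}u>0>\operatorname{Im}v$, then both fractions lie in $\mathbb H$. So does their sum, and hence so does $Q(u,v)$. Also $\overline{Q(v,u)}=Q(\bar v,\bar u)\in\mathbb H$. This completes the induction over the gates.

Each denominator $2\mp(h^+-h^-)$ is non-real on $\mathbb H^M$, so it is a nonzero rational function. The regular points therefore form an open set of full measure.

*The law of $G(Y)$.* Let $G$ be a Pick function and let $\xi>0$. Then $\varphi=e^{\mathrm i\xi G}$ is holomorphic on $\mathbb H^M$ and $|\varphi|\le1$. For $\eta>0$, the Poisson formula in one variable at a time gives

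$$
\varphi(z+\mathrm i\eta\mathbf 1)=\mathbb E\,\varphi(Y+\mathrm i\eta\mathbf 1).
$$

The denominator of $G$ is almost surely nonzero at $Y$. Letting $\eta\to0$, dominated convergence gives $\mathbb E\,e^{\mathrm i\xi G(Y)}=e^{\mathrm i\xi G(z)}$. The right side is the characteristic function of $\mathcal P_{G(z)}$ at $\xi$. Since $G(Y)$ is real, negative $\xi$ follow by conjugation. This proves part 1.

*Restriction.* We have $Q(u,u)=u^2$, with denominator $2$. Part 2 follows by induction.

*Enclosure.* The inequalities of part 3 hold at the inputs because $t\ge0$, and they pass through sums and affine gates. For a square, put $u=h^+(Y)$ and $v=h^-(Y)$. By induction $v\le h(y)\le u$. The hypothesis and regularity give $u-v<2$. Thus $Q$ has no pole on $[v,u]^2$, and there

$$
\partial_1Q(\alpha,\beta)=\frac{2(1+\beta)^2}{(2-\alpha+\beta)^2}\ge0,\qquad \partial_2Q(\alpha,\beta)=-\frac{2(1-\alpha)^2}{(2-\alpha+\beta)^2}\le0 .
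$$

Hence $Q(v,u)\le Q(h(y),h(y))=h(y)^2\le Q(u,v)$. ∎

## Supplementary Note 2: Concavity

The two lemmas here lead to (6). They hold for any values of the parameters.

**Lemma 1.** *Let $f:[-1,1]^r\to[-1,1]$ be multilinear, and let $s_i=\sqrt{1-d_i^2}$. Then $f(d)+\sum_{i<l}s_is_l$ is concave on $[-1,1]^r$.*

*Proof.* The derivative $\partial_{il}f$ is one quarter of a signed sum of four values of $f$, so $|\partial_{il}f|\le1$. In the open cube, $s_i'=-d_i/s_i$ and $s_i''=-s_i^{-3}$. The second derivative in a direction $v$ is therefore

$$
\sum_{i<l}\left[-\frac{s_lv_i^2}{s_i^3}-\frac{s_iv_l^2}{s_l^3}+2\Big(\partial_{il}f+\frac{d_id_l}{s_is_l}\Big)v_iv_l\right].
$$

By the AM–GM inequality, the first two terms in each bracket sum to at most $-2|v_iv_l|/(s_is_l)$. By Cauchy–Schwarz,

$$
\Big|\partial_{il}f+\frac{d_id_l}{s_is_l}\Big|\le\frac{s_is_l+|d_id_l|}{s_is_l}\le\frac1{s_is_l}.
$$

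Every bracket is thus nonpositive. Concavity extends to the closed cube by continuity. ∎

**Lemma 2.** *Let $\mu$ be a product law with factors $\mu_j$. For every $j$,*

$$
\int\Psi(a,\mu^{j\to u})\,d\mu_j(u)\le\Psi(a,\mu).\tag{7}
$$

*If $Y\sim\mu$ is almost surely regular, then*

$$
0\le\Psi(a,\mu)-\mathbb E\,\widetilde{\mathcal F}(a,Y)\le2\sum_cw_c\mathcal D_c .
$$

*Proof.* By Fubini's theorem, the $\mu$-mean of each test is the average over $u$ of its $\mu^{j\to u}$-mean. The last two sums in (4) are affine in the means, so they contribute equally to both sides of (7).

In each constraint, at most one block has means that depend on $u$. With all other arguments fixed, $f_c+\mathcal D_c$ is concave in the means of that block, by Lemma 1. Jensen's inequality gives (7), term by term.

Applying this to each variable in turn gives $\mathbb E f_c(a,\delta^+(Y))\le f_c(a,d^+)+\mathcal D_c$, since $\mathcal D_c$ vanishes at point masses. The same argument applies to $-f_c$. Hence

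$$
\big|\mathbb E f_c(a,\delta^+(Y))-f_c(a,d^+)\big|\le\mathcal D_c .
$$

Multiplying by $w_c$ and summing proves the second claim. ∎

## Supplementary Note 3: Tolerances

This note proves Proposition 2. Fix a pattern $(I,J)$.

*Linear case.* Write $q_i=(q_{i1},\dots,q_{im})$. Consider the cone of all $\lambda\in\mathbb R^{I\cup J}$ with $\lambda_I\ge0$, $\lambda_J\le0$ and $\sum_i\lambda_iq_i=0$. It is pointed, and its extreme rays are supported on minimal linearly dependent sets of the $q_i$. By Cramer's rule, it is generated by integer vectors with at most $m+1$ nonzero entries, each of absolute value at most $m!\,U^m$. Each such generator has $\|\lambda\|_1\le\Delta$, and $\sum_i\lambda_ip_i$ is an integer constant $\nu_\lambda$.

Let $\Sigma(\eta,\eta')$ be the system with $p_i\le\eta$ on $I$ and $p_i\ge\eta'$ on $J$. By Farkas' lemma [17], it is feasible exactly when every generator satisfies

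$$
\nu_\lambda\le\eta\|\lambda_I\|_1-\eta'\|\lambda_J\|_1 .
$$

Suppose that $0\le\Delta\eta<\eta'<1/\Delta$. The right side then lies in $[0,1)$ if $\lambda_J=0$, and in $(-1,0)$ otherwise. Since $\nu_\lambda$ is an integer, feasibility is the same for all $(\eta,\eta')$ in this range. Taking $\eta=0$ and $\eta'$ small shows that it is equivalent to realizability. The choice $(0,2\varepsilon_2)$ gives (A1), and the choice $(\varepsilon_1,\varepsilon_2)$ gives (A2).

*Polynomial case.* We use quantifier elimination with bit bounds [20, Theorem 14.16], in the following form. Let a subset of $\mathbb R^N$ be defined by sign conditions on integer polynomials of degree at most $2$, with coefficients of at most $\tau$ bits. Then its projection $E$ to one coordinate is a Boolean combination of sign conditions on univariate integer polynomials, with coefficients of at most $\tau2^{O(N)}$ bits. By Cauchy's bound on roots, there is an absolute integer $\kappa\ge1$ such that every nonzero boundary point $\xi$ of $E$ satisfies

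$$
\big|\log_2|\xi|\big|<\tau2^{\kappa N}.
$$

Introduce one variable and one defining equation for each gate. Each set below is then such a projection with $N\le L$, so the bound is at most $\tau B$. Note that $B\ge\max(L,2)$.

Suppose the pattern is realizable. Let $E_1$ be the set of $r$ such that it is realized with $\|y\|_\infty\le r$. Here $\tau\le L$, so $\inf E_1<2^{LB}\le R$. Next let

$$
E_2=\{\eta:\text{ some }y\text{ has }\|y\|_\infty<R,\ p_i\le0\text{ on }I,\ p_i>\eta\text{ on }J\}.
$$

This set is downward closed and contains a positive number. Here $\tau\le B^3$, so $\sup E_2>2^{-B^4}=\varepsilon_2$. This gives (A1).

Suppose the pattern is not realizable, and let

$$
E_3=\{\eta:\text{ some }y\text{ has }\|y\|_\infty\le R,\ p_i\le\eta\text{ on }I,\ p_i\ge\varepsilon_2\text{ on }J\}.
$$

This set is upward closed, is closed by compactness, and does not contain $0$. It is therefore empty or has a positive minimum. Here $\tau\le B^5$, so any such minimum exceeds $2^{-B^6}=\varepsilon_1$. This gives (A2).

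Finally, each parameter is obtained from $2$ or $1/2$ by at most $6\kappa L$ squarings. ∎

## Supplementary Note 4: Soundness

We first compare $\widetilde{\mathcal F}$ with $\mathcal F_w$, assuming admissible parameters. Call atom $i$ *undecided* at $Y$ if $\delta_i^+(Y)\ne\delta_i^-(Y)$.

**Lemma 3.** *For every $a$ and every regular $Y$, there is $y'\in\mathbb R^m$ with $\mathcal F_w(a,y')\le\widetilde{\mathcal F}(a,Y)$. The inequality can be made strict if a guard fails or an atom is undecided at $Y$.*

*Proof.* If a guard fails, then

$$
\widetilde{\mathcal F}(a,Y)\ge-W-2\sum_iW_i+2\Lambda=3W,
$$

and any $y'$ will do.

Otherwise $\|y\|_\infty\le R$ and $p_i^-(Y)\le p_i(y)\le p_i^+(Y)$ for all $i$. This follows from Theorem 1(3) in the polynomial case and is trivial in the linear case. In particular $\delta_i^-\le\delta_i^+$.

Let $I=\{i:\delta_i^+=-1\}$ and $J=\{i:\delta_i^-=1\}$. Then $p_i(y)\le\varepsilon_1$ on $I$ and $p_i(y)>\varepsilon_2$ on $J$. By (A2), the pattern is realizable. Let $y'$ be any point realizing it.

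The remaining atoms form the set $T$ of undecided atoms, and $\delta(y')$ agrees with $\delta^+(Y)$ outside $T$. Only constraints that meet $T$ can differ in value, each by at most $2$. Thus

$$
\mathcal F_w(a,y')\le\sum_cw_cf_c(a,\delta^+(Y))+\sum_{i\in T}W_i=\widetilde{\mathcal F}(a,Y)-\sum_{i\in T}W_i .
$$

Every $W_i$ is positive, which gives the strictness claim. ∎

Call a regular point *generic* if none of the functions whose signs define the tests vanishes there. These functions are nonzero rational functions, so generic points are dense. Near a generic point $Y$ all tests are constant. As $\sigma\to0$, their means under $\mathcal P_{Y+\mathrm i\sigma\mathbf 1}$ therefore tend to their values at $Y$. Hence

$$
\lim_{\sigma\to0}\mathcal H(a,Y+\mathrm i\sigma\mathbf 1)=\widetilde{\mathcal F}(a,Y).\tag{8}
$$

**Lemma 4.** *For every $y\in\mathbb R^m$ there is a generic $Y^*$ with $\widetilde{\mathcal F}(a,Y^*)=\mathcal F_w(a,y)$ for all $a$.*

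*Proof.* Apply (A1) to the pattern given by all the signs $\delta_i(y)$, and let $y^*$ be the resulting point. In the linear case take $Y^*=y^*$.

In the polynomial case take $Y^*=(t-\sum_jy_j^*,\,y^*)$ with $t>0$ small. By Theorem 1(2) and continuity, $Y^*$ is regular and each lift $g^\pm(Y^*)$ is close to $g(y^*)$. All guards then hold strictly.

In both cases $p_i^\pm(Y^*)<\varepsilon_1$ if $\delta_i(y)=-1$, and $p_i^\pm(Y^*)>\varepsilon_2$ if $\delta_i(y)=1$. So $Y^*$ is generic and $\delta^+(Y^*)=\delta^-(Y^*)=\delta(y)$, which proves the claim. ∎

*Proof of Theorem 2.* Part 3 is Lemma 2 with $\mu=\mathcal P_z$.

For part 2, inequality (6) and Lemma 3 give $\mathcal H(a,z)\ge\min_y\mathcal F_w(a,y)$. Lemma 4 and (8) give the reverse inequality for the infimum, which proves (5). By multilinearity, the minimum over $a$ is attained at a vertex, so $\inf\mathcal H=\mathcal F^*$. Finally, $\mathcal F^*=-W$ if $F$ is satisfiable, and $\mathcal F^*\ge-W+2\min_cw_c$ otherwise.

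For part 1, the means (2) and (3) are real-analytic with values in $(-1,1)$. Hence the $s_i$ and $\mathcal H$ are real-analytic. The variable $a$ enters only through the multilinear $f_c$.

All means cost $O(S)$ operations, since (1) uses a bounded number per gate. Each $f_c$ is evaluated in one pass over its xBDD, as in [1, 7]: a node whose variable has mean $d$ takes $(1-d)/2$ times the value of its true child plus $(1+d)/2$ times that of its false child. A block contributes $\frac12\big((\sum s_i)^2-\sum s_i^2\big)$ to $\mathcal D_c$, which takes linear time. Reverse-mode differentiation [21] gives the gradient within a constant factor of this cost. ∎

*Proof of Corollary 1.* If all guards hold at a regular $Y$, the enclosure now gives $\delta^-(Y)\le\delta(y)\le\delta^+(Y)$. The proof of Lemma 3 thus works with $y'=y$, and $\mathcal F_w(a,y)\le\widetilde{\mathcal F}(a,Y)$ at every regular point. Lemma 2 gives $\mathbb E\,\mathcal F_w(a,y)\le\mathcal H_0(a,z)$.

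Almost surely no $p_i(y)$ vanishes, so $\mathcal H_0(a,z)$ is at least the stated minimum. Conversely, if no $p_i(y)$ vanishes, the proof of Lemma 4 works with $y^*=y$, and (8) applies. ∎

*Proof of Corollary 2.* The law $\mathcal N(b,\sigma^2I)$ is a product law, so Lemmas 2 and 3 give the lower bound. It concentrates at $b$ as $\sigma\to0$, so the analogue of (8) holds. Apply Lemma 4 to an optimal assignment. ∎

## Supplementary Note 5: Optimality

This note proves Theorem 3. Fix $a$.

Off the real axis, $A(\zeta)=1-\frac2\pi|\arg\zeta|$ is harmonic. The arguments of $A$ in (2) and (3) are non-real, and each is holomorphic or antiholomorphic in each $z_j$. So every mean is harmonic in each $z_j$.

Let $\nabla_j$ and $\nabla_j^2$ be the gradient and Laplacian in $z_j$. In a constraint $c$, at most one block depends on $z_j$. Let $\phi$ be $f_c+\mathcal D_c$ as a function of the means of that block. By Lemma 1 its Hessian is negative semidefinite, so

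$$
\nabla_j^2\,\phi(d^+)=\sum_{i,l}\partial_{il}\phi\;\langle\nabla_jd_i^+,\nabla_jd_l^+\rangle\le0 .
$$

The other terms of (4) are harmonic. Thus $\mathcal H(a,\cdot)$ is superharmonic in each $z_j$. Summing over $j$, it is superharmonic on the connected open set $\mathbb H^M$.

Suppose it had a local minimum. The strong minimum principle would make it constant near that point, and analyticity would make it constant everywhere.

To rule this out, choose a generic $Y$ with $t<0$ in the polynomial case, or with $\varepsilon_1<p_1(Y)<\varepsilon_2$ in the linear case. A guard fails or an atom is undecided there. By (8), Lemma 3 and (5),

$$
\lim_{\sigma\to0}\mathcal H(a,Y+\mathrm i\sigma\mathbf 1)=\widetilde{\mathcal F}(a,Y)>\min_y\mathcal F_w(a,y)=\inf_z\mathcal H(a,z).
$$

So $\mathcal H(a,\cdot)$ is not constant. ∎

## Supplementary Note 6: Rounding

This note proves Theorem 4.

*Loss.* At stage $j$ of step 1, put $\psi(u)=\Psi(a,\mu^{j\to u})$. The means are given by (3), with the chosen values as the locations of the first $j$ variables and with their scales set to zero. If the imaginary part of $\zeta_i$ vanishes, the mean is the corresponding sign. In either case each $d_i^\pm$ is monotone in $u$. Hence $d_i^+$, $d_i^-$ and $s_i$ each have total variation at most $2$.

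Regard (4) as a function of $d_i^+$, $d_i^-$ and $s_i$ separately. Since $W_i\le2W$, the partial derivatives are bounded by $3W$, $2W$ and $kW$ respectively. The total variation of $\psi$ is thus at most $2k(k+5)W\le12k^2W$.

On each of the $N$ intervals, the value of $\psi$ at the chosen point exceeds its conditional mean by at most the variation of $\psi$ on that interval. By (7), the average over the chosen points is therefore at most $\Psi(a,\mu)+12k^2W/N$. Approximate evaluation adds at most $2W/N$. After $m$ stages,

$$
\widetilde{\mathcal F}(a,Y)\le\mathcal H(a,z)+\frac{14mk^2W}N\le\mathcal H(a,z)+\theta W .
$$

Step 2 does not increase $\widetilde{\mathcal F}$, which is affine in each $a_i$. The system in step 3 is feasible by (A2) and (A1). Any solution realizes the pattern in the proof of Lemma 3, so $\mathcal F_w(x,y)\le\widetilde{\mathcal F}(x,Y)$.

*Running time.* In the $r$th interval choose the point $b_j+\sigma_j\tau_r$, where $\tau_r$ is a rational with $O(\log N)$ bits within $1/N$ of

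$$
\tan\left(\pi\Big(\frac{2r-1}{2N}-\frac12\Big)\right).
$$

This point lies inside the interval, because $\tan'\ge1$ and $\pi/(2N)>1/N$. Signs are decided exactly in rational arithmetic. Arctangents and square roots are needed only to polynomially many bits, since $d\mapsto\sqrt{1-d^2}$ is Hölder continuous with exponent $1/2$. Step 2 uses exact rational arithmetic. The thresholds have polynomial bit length, so the linear program in step 3 is solved in polynomial time [17]. ∎
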